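\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par{\it Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pe}{P_{\rm e}}

\begin{document}
\title{Natural Type Selection with Universal Decoding Reaches the Limit of the Arimoto Algorithm in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tridenski and Zamir showed that, in nested i.i.d.\ codebooks, the type of the codeword with the best conditional Gallager bound performs one iteration of the Arimoto algorithm. We show that a single selection can perform the whole algorithm. For a discrete memoryless channel and any codebook distribution of full support, we replace the bound by the actual error probability under a universal decoder. With high probability, the selected type then maximizes the Gallager function to within $O(\log n/n)$, where $n$ is the block length. Between the critical rate and capacity, a rule with no slope parameter does the same for the error exponent. A third rule uses only $\ell\ge2$ training transmissions per codeword and no channel knowledge, and its type achieves capacity to within $O(1/\ell+\log n/n)$. If $\ell\to\infty$, however slowly, this rule also finds capacity-achieving input statistics for every indecomposable finite-state channel. All alphabets are finite, and the search is exponential in $n$, as in the original result.
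\end{abstract}

\section{Introduction}\label{Introduction}
The rate and the reliability of a random code depend on the distribution from which it is drawn. For a known discrete memoryless channel (DMC), the best distribution can be computed by the algorithms of Arimoto and Blahut \cite{Arimoto72,Blahut72,Arimoto76}. The idea of {\em natural type selection} (NTS), which originated in lossy source coding \cite{ZamirRose01}, is to read a better distribution off the code itself, as the type of a successful codeword.

Tridenski and Zamir \cite{TZ15} brought this idea to channel coding. They proved that the type of the codeword with the best conditional Gallager bound converges in probability to the next Arimoto iterate $Q'$. They also listed four obstacles: the selection needs the channel, the right slope $\rho$ depends on the channel, an error exponent takes many transmissions to estimate, and the rate is fixed below the capacity $C$. Their later schemes \cite{TZ18,TZ20} work for an unknown DMC, with one bit of feedback per block. There, too, a selection makes one step of an iteration. The iteration drives a correct-decoding exponent to zero at a preset threshold rate. Thus it does not optimize the error exponent, and aiming it at capacity requires the value of $C$.

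In this paper we keep the nested codebooks of \cite{TZ15} and judge each codeword by its actual performance under a universal decoder. The favorite type then converges to the {\em optimum} input after one selection. The reason lies in the two halves of an Arimoto iteration. Selection maximizes over the input distribution, while a universal decoder maximizes over the backward channel, for all candidate types at once. Theorem~\ref{thm1} proves this at a fixed slope and at a fixed rate above the critical rate. Theorem~\ref{thm2} gives a training rule which approaches capacity and is free of the four obstacles. Theorem~\ref{thm3} extends it to indecomposable finite-state channels.

The decoder is of a known kind. Its memoryless component is the metric of \cite{TZ20}, which is closely related to Csisz\'ar's decoder for a union of constant-composition codes \cite{Csiszar80}. Universal decoding with memory goes back to \cite{Ziv85}, and the merging of decoders to \cite{FederLapidoth98}. An input distribution can also be adapted by explicit estimation and optimization; see, e.g., \cite{LomnitzFeder}. Our subject is what selection alone can achieve.

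Section~\ref{Background} sets up the selection rules and states the results, which are proved in Section~\ref{Proof}. Section~\ref{Discussion} explains the role of the decoder and the limitations.

\section{Background and Statement of Results}\label{Background}

\subsection{\bf Capacity and Error Exponent}
Let $P(y|x)$ be a DMC with finite alphabets $\cX$ and $\cY$, and put $d=|\cX||\cY|$. Logarithms are natural. For $\rho>-1$ we always write $\alpha=1/(1+\rho)$. For an input distribution $T$, let
\begin{equation}\label{eqBeta}
\beta_T(y)=\sum_x T(x)P^{\alpha}(y|x),\qquad
\gamma_T(x)=\sum_{y:\,P(y|x)>0} P^{\alpha}(y|x)\beta_T^{\rho}(y).
\end{equation}
The Gallager function and its normalized versions are
\[
E_0(\rho,T)=-\log\sum_y\beta_T^{1+\rho}(y),\qquad
I_\rho(T)=\frac{E_0(\rho,T)}{\rho},\qquad C_\rho=\max_T I_\rho(T).
\]
For $\rho>0$ we have $0\le I_\rho(T)\le I(T,P)$, where $I(T,P)$ is the mutual information and equals the derivative of $E_0$ at $\rho=0$ \cite[Thm.~5.6.3]{Gallager68}. Moreover,
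\begin{equation}\label{eqSmallRho}
I_\rho(T)=I(T,P)+O(|\rho|),\qquad -\tfrac12\le\rho\le1,
\end{equation}
uniformly in $T$. Indeed, the first two $\rho$-derivatives of $\beta=\beta_T(y)$ are $O(\beta)$. Those of $\beta^{1+\rho}$ are therefore $O(\beta^{1+\rho}(1+\log^2\beta))=O(1)$. Since $\sum_y\beta_T^{1+\rho}(y)$ is bounded away from zero, $\partial^2E_0/\partial\rho^2$ is bounded.

The random-coding and sphere-packing exponents are
\[
E_r(R,T)=\max_{0\le\rho\le1}\{E_0(\rho,T)-\rho R\},\qquad
E_r(R)=\max_TE_r(R,T),\qquad
E_{sp}(R)=\sup_{\rho>0}\rho\,(C_\rho-R).
\]
The critical rate $R_{cr}$ is the smallest $R\ge0$ with $E_{sp}(R)=E_r(R)$. For $R_{cr}<R<C$, the exponent $E_r(R)$ is the reliability function of the channel.

\subsection{\bf Arimoto's Iteration and the Favorite Type}
Fix an input distribution $Q$ with $q=\min_xQ(x)>0$. Let $\bX_1,\bX_2,\ldots$ be an infinite list of independent words of length $n$, each drawn from $Q(\bx)=\prod_iQ(x_i)$. The first $M$ words form the codebook ${\cal C}_M$. We write $Q_\bx$ for the type of $\bx$, and $Q_m$ for the type of $\bX_m$.

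One iteration of the Arimoto algorithm \cite{Arimoto76} maps $Q$ to
\begin{equation}\label{eqArimoto}
Q'(x)\;\propto\;Q(x)\,\gamma_Q^{-1/\rho}(x),
\end{equation}
and repeated iterations drive $I_\rho$ to $C_\rho$. For $0<\rho\le1$, the rule of \cite{TZ15} is
\begin{equation}\label{eqOldRule}
N=\arg\max_m\Big\{E_0(\rho,Q,Q_m)-\rho\,\frac{\log m}{n}\Big\},
\qquad E_0(\rho,Q,T)=-\sum_xT(x)\log\gamma_Q(x).
\end{equation}
Here $M^\rho e^{-nE_0(\rho,Q,Q_m)}$ is Gallager's bound on the maximum likelihood (ML) error probability of $\bX_m$ in ${\cal C}_M$, averaged over the other words. The main theorem of \cite{TZ15} says that $Q_N\to Q'$ in probability.

Before changing this rule, we sharpen its analysis. The next proposition, proved in the Appendix, describes the whole selected word at every block length.

\medskip
\begin{prop}[Favorite word of the Gallager bound]\label{prop1}
{\em Under (\ref{eqOldRule}), $\Pr\{\bX_N=\bx\}\le13\prod_iQ'(x_i)$ for all $n$ and $\bx$. The total variation distance between the law of $\bX_N$ and the i.i.d.\ law $Q'$ is at most $12\big(\sum_x\sqrt{Q(x)Q'(x)}\big)^n$.}
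\end{prop}
\medskip

This is suggested by the Poisson functional representation \cite{Maddison16,LiElGamal18}: rule (\ref{eqOldRule}) is that construction with the $m$-th Poisson arrival time replaced by $m$.

\subsection{\bf Actual Error Probability of a Given Codeword}
For $k\ge1$, cut $\bx$ and $\by$ into $B=\lfloor n/k\rfloor$ consecutive blocks $a_j\in\cX^k$ and $b_j\in\cY^k$, ignoring the remainder. Define
\begin{equation}\label{eqMetric}
L_k(\bx|\by)=\max_\Phi\prod_{j=1}^B\Phi(a_j|b_j),\qquad
U(\bx|\by)=\sum_{k\ge1}2^{-k}\frac{L_k(\bx|\by)}{\sum_{\bx'}L_k(\bx'|\by)},\qquad
u(\bx,\by)=\frac{U(\bx|\by)}{Q(\bx)},
\end{equation}
where $\Phi$ ranges over the transition matrices from $\cY^k$ to $\cX^k$. The {\em universal decoder} chooses the codeword with the largest metric $u$, and ties count as errors. It does not depend on the channel. For a DMC the term $k=1$, which gives the decoder of \cite{TZ20}, is all that our proofs use.

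Suppose that $\bX_m$ is sent and $\by$ is received. The first competitor that defeats $\bX_m$ has the index
\begin{equation}\label{eqK}
K_m(\by)=\min\{j\ne m:\;u(\bX_j,\by)\ge u(\bX_m,\by)\}.
\end{equation}
The error probability of $\bX_m$ against the words $\bX_j$, $j\le M$, $j\neq m$, is therefore
\[
\Pe(m,M)=\sum_\by P(\by|\bX_m)\,{\bf 1}\{K_m(\by)\le M\}.
\]
It refers to the realized list, with no averaging over codewords. We define the {\em actual conditional Gallager exponent} $\widehat E_m(\rho)$ as the largest number for which
\begin{equation}\label{eqActual}
\Pe(m,M)\le M^\rho e^{-n\widehat E_m(\rho)}\qquad\mbox{for all }M\ge1.
\end{equation}

\subsection{\bf Statement of Main Results}
Almost surely every word occurs twice in the list, so that $K_m(\by)$ is bounded in $m$ and $\by$. Hence the extrema below are attained. Ties go to the smallest index.

``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$. By the Borel--Cantelli lemma, such a statement holds almost surely for all large $n$. Implied constants may depend on the channel, on $Q$, and on a fixed $\rho>0$, $R$ or $k$. They never depend on $n$, $m$, $\ell$ or the words.

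\medskip
\begin{thm}[The favorite type is optimal]\label{thm1}
{\em Consider any DMC, any $Q$ of full support, and the universal decoder.

(a) Let $0<\rho\le1$, and let
\begin{equation}\label{eqRuleA}
N=\arg\max_m\Big\{\widehat E_m(\rho)-\rho\,\frac{\log m}{n}\Big\}.
\end{equation}
Then w.h.p.
\[
E_0(\rho,Q_N)\;\ge\;\max_TE_0(\rho,T)-O\Big(\frac{\log n}{n}\Big).
\]

(b) Let $R_{cr}<R<C$, and let
\begin{equation}\label{eqRuleB}
N=\arg\min_m\;\Pe\big(m,\lceil me^{nR}\rceil\big).
\end{equation}
Then w.h.p.\ $E_r(R,Q_N)\ge E_r(R)-O(\log n/n)$, and the minimum in (\ref{eqRuleB}) equals $\exp\{-nE_r(R)+O(\log n)\}$.}
\end{thm}
\medskip

By continuity, in both cases $Q_N$ converges almost surely to the set of optimal inputs. The optimum need not be unique or have full support.

The error probabilities in Theorem~\ref{thm1} are determined by the channel. The next rule uses observations only. Send each word $\bX_m$ through the channel $\ell$ times, in an order known to the receiver, and call the outputs $\bY_{m,1},\ldots,\bY_{m,\ell}$. Put
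\begin{equation}\label{eqRuleC}
\widehat R_m=\frac1{n\ell}\sum_{i=1}^{\ell}\log\frac{K_m(\bY_{m,i})}{m},\qquad N=\arg\max_m\widehat R_m .
\end{equation}
Thus $\widehat R_m$ measures how much the codebook can grow, after $\bX_m$ has joined it, before $\bX_m$ is decoded in error.

\medskip
\begin{thm}[Selection without channel knowledge]\label{thm2}
{\em Consider any DMC, any $Q$ of full support, and the universal decoder. Let $\ell\ge2$, possibly depending on $n$. Under (\ref{eqRuleC}), w.h.p.\ both $I_{-1/\ell}(Q_N)$ and $\widehat R_N$ are within $O(\log n/n)$ of $C_{-1/\ell}$. Consequently, w.h.p.
\[
C-I(Q_N,P)=O\Big(\frac1\ell+\frac{\log n}{n}\Big),\qquad
|\widehat R_N-C|=O\Big(\frac1\ell+\frac{\log n}{n}\Big).
\]}
\end{thm}
\medskip

So a fixed $\ell$ yields the limit of the Arimoto algorithm at the slope $\rho=-1/\ell$, and any $\ell\to\infty$ yields capacity.

Finally, consider a finite-state channel $P(y,s|x,s')$ with state set $\Sigma$. Let $P_k(b|a,s)$ be the law of the output for the input $a\in\cX^k$ and the initial state $s$. Assume that the channel is {\em indecomposable}: for each $\epsilon>0$ there is a $g$ such that, after any input of length $g$, the state distributions reached from any two initial states are within $\epsilon$ in total variation. Fix a state $s_0$ and put
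\[
I^{(k)}(\mu)=\tfrac1k\,I\big(\mu,P_k(\cdot|\cdot,s_0)\big).
\]
The capacity is $C=\lim_k\max_\mu I^{(k)}(\mu)$, for every choice of $s_0$ \cite[Sec.~4.6]{Gallager68}.

We do not assume that the channel is reset. Each transmission may start in a state that depends arbitrarily on the list and on the earlier transmissions. Let $\mu_{n,k}$ be the empirical distribution of the $n-k+1$ windows of length $k$ in $\bX_N$.

\medskip
\begin{thm}[Channels with memory]\label{thm3}
{\em Consider any indecomposable finite-state channel, any $Q$ of full support, and the universal decoder. Let $\ell\to\infty$ as $n\to\infty$. Under (\ref{eqRuleC}), almost surely
\[
\lim_{n\to\infty}\widehat R_N=C,\qquad
\lim_{k\to\infty}\,\liminf_{n\to\infty}\,I^{(k)}(\mu_{n,k})=C .
\]}
\end{thm}
\medskip

In particular, every stationary process that arises as a limit point of the window statistics of $\bX_N$ achieves capacity, although the list was drawn without memory.

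\section{Proof of Main Results}\label{Proof}
We write $A\lesssim A'$ for $A\le n^{O(1)}A'$, where $n\ge2$. As in \cite{TZ15}, the proofs compare a deterministic lower bound on the winning score with an upper bound that depends on the winning word.

\subsection{\bf Bounds on the Winning Score}
Define the pairwise error probability and two constants:
\[
r(\bx,\by)=\sum_{\bx':\,u(\bx',\by)\ge u(\bx,\by)}Q(\bx'),\qquad
\Lambda=1+n\log\frac1q,\qquad \overline M=n^2q^{-n}.
\]
Bounds such as (a) and (d) below are standard in universal decoding; cf.\ \cite{FederLapidoth98,ElkayamFeder,Merhav16}.

\medskip
\begin{lemma}[Pairwise error probability]\label{lemRank}
{\em For any metric $u$:

(a) $\sum_\bx Q(\bx)/r(\bx,\by)\le\Lambda$ for every $\by$.

(b) $\EE[1/K_m(\by)\,|\,\bX_m]\le\Lambda\,r(\bX_m,\by)$ for every $m$ and $\by$.

(c) W.h.p., $K_m(\by)\le n^2/r(\bX_m,\by)\le\overline M$ for all $m$ and $\by$ simultaneously.

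\noindent For the metric (\ref{eqMetric}) and any fixed $k$:

(d) $Q(\bx)/r(\bx,\by)\gtrsim\prod_j\Phi(a_j|b_j)$, uniformly in $\Phi$, $\bx$ and $\by$.}
\end{lemma}
\medskip

\begin{pf}
(a) Order the words by decreasing metric, and let $c_i$ be the probability of the first $i$ words. The $i$-th word has $r\ge c_i$. So the sum is at most $1+\sum_{i\ge2}(c_i-c_{i-1})/c_i\le1+\log(1/c_1)\le\Lambda$.

(b) Given $\bX_m$, the index $K_m(\by)$ is at least a geometric variable $G$ with parameter $r=r(\bX_m,\by)\ge q^n$. The case $r=1$ is trivial. Otherwise $\EE[1/G]=\frac{r}{1-r}\log\frac1r\le r(1+\log\frac1r)$.

(c) Fix $(\bx,\by)$, and consider the first two consecutive groups of $\lceil n^2/(4r(\bx,\by))\rceil$ words in the list. Except with probability $2e^{-n^2/4}$, each group contains a word whose metric is at least $u(\bx,\by)$. Both indices are at most $n^2/r(\bx,\by)$, and for any $m$ one of them differs from $m$. Take a union bound over the $d^n$ pairs.

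(d) Every $\bx'$ counted in $r(\bx,\by)$ satisfies $Q(\bx')\le U(\bx'|\by)/u(\bx,\by)$. Summing gives $Q(\bx)/r(\bx,\by)\ge U(\bx|\by)$. The maximum in $L_k$ is attained by the conditional type of the blocks, which takes at most $(n+1)^{d^k}$ values. Hence $\sum_{\bx'}L_k(\bx'|\by)\le|\cX|^k(n+1)^{d^k}$, and $U\gtrsim L_k$.
\end{pf}

The scores of different words are dependent, since the words compete with each other. The next lemma allows for this.

\medskip
\begin{lemma}[Selection]\label{lemSelect}
{\em (a) Let $Z_1,Z_2,\ldots$ be i.i.d., and let $v>0$ be a function with finite mean $\bar v=\EE v(Z_1)$. Let $w_m>0$ be random variables such that $\EE[(v(Z_m)/w_m)^\theta\,|\,Z_m]\le A$ for all $m$, where $\theta>0$. Then w.h.p.
\[
\sup_m\frac{w_m}{m}\;\ge\;\frac{\bar v}{n\,(An^3)^{1/\theta}}.
\]

(b) Let $h_m\ge0$ be random variables with $\EE h_m\lesssim1$. Then w.h.p.\ $h_m\lesssim m$ for all $m\le\overline M$.}
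\end{lemma}
\medskip

\begin{pf}
(a) Call $m$ a candidate if $v(Z_m)\ge m\bar v/n$. These events are independent, and their probabilities add up to $\EE\lfloor nv(Z_1)/\bar v\rfloor\in[n-1,n]$. So a candidate exists except with probability $e^{1-n}$. By Markov's inequality given $Z_m$, the probability that some candidate has $(v(Z_m)/w_m)^\theta>An^3$ is at most $n\cdot n^{-3}$.

(b) The event $h_m>n^3m\sup_j\EE h_j$ has probability at most $1/(n^3m)$, and $\sum_{m\le\overline M}1/m=O(n)$.
\end{pf}

For a channel $P(\by|\bx)$ and $\rho>-1$, $\rho\ne0$, define
\begin{equation}\label{eqV}
v_\rho(\bx)=\Big[\sum_\by P(\by|\bx)\,r^{\rho}(\bx,\by)\Big]^{-1/\rho},\qquad
\bar v_\rho=\sum_\bx Q(\bx)v_\rho(\bx).
\end{equation}
The product $Q(\bx)v_\rho(\bx)$ is Arimoto's unnormalized input update, with $Q(\bx)/r(\bx,\by)$ in the role of the backward channel.

Rules (\ref{eqRuleA}) and (\ref{eqRuleC}) both maximize a ratio $w_m/m$, where, respectively,
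\begin{equation}\label{eqW}
w_m=e^{n\widehat E_m(\rho)/\rho}=\min_{M\ge1}\frac{M}{\Pe^{1/\rho}(m,M)},\qquad\qquad
w_m=\prod_{i=1}^\ell K_m^{1/\ell}(\bY_{m,i}).
\end{equation}
In both cases $1\le w_m\le\max_\by K_m(\by)$. Since $w_N/N\ge w_1\ge1$, Lemma~\ref{lemRank}(c) shows that $N\le\overline M$ w.h.p., for any channel.

\medskip
\begin{lemma}[Favorite word]\label{lemFavorite}
{\em Consider a DMC and any metric $u$. Use either rule (\ref{eqRuleA}), or rule (\ref{eqRuleC}) with $\rho=-1/\ell$. If $f>0$ satisfies $\sum_\bx Q(\bx)v_\rho(\bx)f(\bx)\lesssim1$, then w.h.p.
\[
\bar v_\rho\;\lesssim\;\frac{w_N}{N}\;\lesssim\;\frac1{f(\bX_N)}.
\]}
\end{lemma}
\medskip

\begin{pf}
For rule (\ref{eqRuleA}), let $\kappa_m=\sum_\by P(\by|\bX_m)K_m^{-\rho}(\by)$. Markov's inequality gives $\Pe(m,M)\le M^\rho\kappa_m$, so $w_m^{-\rho}\le\kappa_m$. By Lemma~\ref{lemRank}(b) and Jensen's inequality, $\EE[\kappa_m|\bX_m]\le\Lambda^\rho v_\rho^{-\rho}(\bX_m)$. Lemma~\ref{lemSelect}(a), with $Z_m=\bX_m$ and $\theta=\rho$, gives the lower bound. On the event of Lemma~\ref{lemRank}(c), splitting the range of $K_m$ into dyadic intervals gives
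\[
n^{-2\rho}v_\rho^{-\rho}(\bX_m)\;\le\;\kappa_m\;\le\sum_{0\le i\le\log_2\overline M}2^{-i\rho}\,\Pe(m,2^{i+1})\;\le\;2(1+\log_2\overline M)\,w_m^{-\rho}.
\]
Thus $w_m\lesssim v_\rho(\bX_m)$ for all $m$. Lemma~\ref{lemSelect}(b), with $h_m=v_\rho(\bX_m)f(\bX_m)$, gives the upper bound.

For rule (\ref{eqRuleC}), let $Z_m=(\bX_m,\bY_{m,1},\ldots,\bY_{m,\ell})$ and $v(Z_m)=\prod_ir^{-1/\ell}(\bX_m,\bY_{m,i})$. Then $\EE[v(Z_m)|\bX_m]=v_\rho(\bX_m)$. The arithmetic-geometric mean inequality gives
\[
\frac{v(Z_m)}{w_m}\le\frac1\ell\sum_{i=1}^\ell\frac1{r(\bX_m,\bY_{m,i})\,K_m(\bY_{m,i})}.
\]
Since $Z_m$ is independent of the other codewords, Lemma~\ref{lemRank}(b) bounds the mean of the right side, given $Z_m$, by $\Lambda$. Lemma~\ref{lemSelect}(a) with $\theta=1$ gives the lower bound. By Lemma~\ref{lemRank}(c), w.h.p.\ $w_m\le n^2v(Z_m)$ for all $m$. Lemma~\ref{lemSelect}(b), with $h_m=v(Z_m)f(\bX_m)$, gives the upper bound. No constant here depends on $\ell$.
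\end{pf}

Suitable functions $f$ come from the R\'enyi divergence $D_\alpha(W\|S)=\frac1{\alpha-1}\log\sum W^\alpha S^{1-\alpha}$.

\medskip
\begin{lemma}\label{lemHolder}
{\em For any channel $P(\by|\bx)$, any metric $u$, any $\rho>-1$, $\rho\neq0$, and any distribution $S$ on $\cY^n$,
\[
\sum_\bx Q(\bx)v_\rho(\bx)\,e^{-D_\alpha(P(\cdot|\bx)\|S)}\le\Lambda .
\]}
\end{lemma}
\medskip

\begin{pf}
Fix $\bx$ with finite divergence, and write $W=P(\cdot|\bx)$ and $F(\by)=Q(\bx)/r(\bx,\by)$. H\"older's inequality gives
\begin{align*}
\sum W^\alpha S^{1-\alpha}&\le\Big(\sum WF^{-\rho}\Big)^{\alpha}\Big(\sum SF\Big)^{1-\alpha}&&(\rho>0),\\
\sum WF^{-\rho}&\le\Big(\sum W^\alpha S^{1-\alpha}\Big)^{1+\rho}\Big(\sum SF\Big)^{-\rho}&&(\rho<0).
\end{align*}
In both cases $Q(\bx)v_\rho(\bx)=(\sum WF^{-\rho})^{-1/\rho}\le e^{D_\alpha(W\|S)}\sum SF$. Divide by $e^{D_\alpha(W\|S)}$, sum over $\bx$, and apply Lemma~\ref{lemRank}(a).
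\end{pf}

The last ingredient, proved in the Appendix, is a quantitative form of the known characterization of $C_\rho$ as a R\'enyi radius \cite{Csiszar95}.

\medskip
\begin{lemma}[Loss of a suboptimal type]\label{lemLoss}
{\em Let $t_\rho=1$ for $-1<\rho<0$, $t_\rho=\rho/(8d)$ for $0<\rho\le1$, and $t_\rho=0$ for $\rho>1$. For every DMC and every input distribution $T$ there is a distribution $S$ on $\cY$ with
\[
\sum_xT(x)D_\alpha\big(P(\cdot|x)\|S\big)\;\le\;C_\rho-t_\rho\,[\,C_\rho-I_\rho(T)\,].
\]}
\end{lemma}

\subsection{\bf Proof of Theorems~\ref{thm1}(a) and~\ref{thm2}}
Let $\rho$ be the given slope in Theorem~\ref{thm1}(a), and let $\rho=-1/\ell$ in Theorem~\ref{thm2}. Let $Q^*$ achieve $C_\rho$. Put $\Phi(x|y)=Q^*(x)P^\alpha(y|x)/\beta_{Q^*}(y)$, with an arbitrary choice where $\beta_{Q^*}(y)=0$. On the support of $Q^*$,
\[
\Big[\sum_{y:\,P(y|x)>0}P(y|x)\Phi^{-\rho}(x|y)\Big]^{-1/\rho}=Q^*(x)\gamma_{Q^*}^{-1/\rho}(x).
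\]
Now $Q(\bx)v_\rho(\bx)$ is a power mean of $Q(\bx)/r(\bx,\by)$, so it is increasing and homogeneous of degree one in these ratios. Apply Lemma~\ref{lemRank}(d) with $k=1$, and then Jensen's inequality to the convex function $z^{-1/\rho}$. Summing over the support of $Q^*$, we get
\begin{equation}\label{eqLower}
\bar v_\rho\;\gtrsim\;\Big[\sum_xQ^*(x)\gamma_{Q^*}^{-1/\rho}(x)\Big]^n
\;\ge\;\Big[\sum_xQ^*(x)\gamma_{Q^*}(x)\Big]^{-n/\rho}=e^{nC_\rho}.
\end{equation}

Next let $f(\bx)=\exp\{-nC_\rho+nt_\rho[C_\rho-I_\rho(Q_\bx)]\}$. For each type $T$, apply Lemma~\ref{lemHolder} to the $n$-fold product of the distribution $S$ of Lemma~\ref{lemLoss}. It shows that the words of type $T$ contribute at most $\Lambda$ to $\sum_\bx Q(\bx)v_\rho(\bx)f(\bx)$. There are polynomially many types, so Lemma~\ref{lemFavorite} applies. Together with (\ref{eqLower}), it gives w.h.p.
\begin{equation}\label{eqSandwich}
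C_\rho-O\Big(\frac{\log n}n\Big)\;\le\;\frac1n\log\frac{w_N}{N}\;\le\;C_\rho-t_\rho[\,C_\rho-I_\rho(Q_N)\,]+O\Big(\frac{\log n}n\Big).
\end{equation}
This proves Theorem~\ref{thm1}(a). Under rule (\ref{eqRuleC}) the middle term is $\widehat R_N$ and $t_\rho=1$, so (\ref{eqSandwich}) and (\ref{eqSmallRho}) prove Theorem~\ref{thm2}. \hfill$\Box$

\subsection{\bf Proof of Theorem~\ref{thm1}(b)}
Write $E=E_r(R)>0$. Let $p_N$ be the minimum in (\ref{eqRuleB}), and put $\widehat E=\min\{-\frac1n\log p_N,\,E+1\}$. Below, $\delta=c\log n/n$, where the constant $c$ may be enlarged finitely many times, and $n$ is large.

Choose a slope $\rho_0\in(0,1]$ with $\rho_0(C_{\rho_0}-R)=E$, and let $N_0$ be the winner of (\ref{eqRuleA}) at this slope. By (\ref{eqW}) and (\ref{eqSandwich}), w.h.p.
\[
p_N\le\big(2N_0e^{nR}/w_{N_0}\big)^{\rho_0}\lesssim e^{-nE}.
\]
Thus $\widehat E\ge E-\delta$. In particular $p_N<1$, so $N\le\overline M$ by Lemma~\ref{lemRank}(c).

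In the other direction we use a sphere-packing argument. For a joint type $(T,V)$, let ${\cal T}_V(\bx)$ be the set of outputs of conditional type $V$ given $\bx$, and put
\[
h_{T,V}(\bx)=\frac{e^{-nI(T,V)}}{|{\cal T}_V(\bx)|}\sum_{\by\in{\cal T}_V(\bx)}\frac1{r(\bx,\by)}
\]
if $Q_\bx=T$, and $h_{T,V}(\bx)=0$ otherwise. All these outputs lie in one type class, whose size is $\lesssim e^{nI(T,V)}|{\cal T}_V(\bx)|$. Hence $\EE h_{T,V}(\bX_m)\lesssim1$, by Lemma~\ref{lemRank}(a). Apply Lemma~\ref{lemSelect}(b) to the sum over joint types, and use Lemma~\ref{lemRank}(c). Writing $T=Q_N$ from now on, we find that w.h.p., for every conditional type $V$, the average of $K_N(\by)$ over ${\cal T}_V(\bX_N)$ is $\lesssim Ne^{nI(T,V)}$.

If $I(T,V)\le R-\delta$, at least half of these outputs therefore have $K_N(\by)\le Ne^{nR}$. In that case $p_N\gtrsim e^{-nD(V\|P|T)}$, where $D(V\|P|T)$ is the conditional divergence. So, after enlarging $c$, every conditional type satisfies
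\begin{equation}\label{eqEither}
\max\big\{D(V\|P|T)-\widehat E,\;I(T,V)-R\big\}\ge-\delta .
\end{equation}
Any channel $V\ll P$ can be rounded to a conditional type, keeping its zeros and changing each $T(x)V(y|x)$ by at most $1/n$. This changes $D$ and $I$ by $O(\log n/n)$. Hence (\ref{eqEither}) holds for all $V\ll P$.

On this compact convex set, both terms of (\ref{eqEither}) are convex, continuous and uniformly bounded. By the minimax theorem, one fixed convex combination of them is at least $-\delta$ for all $V$. Moving its weights into $[1/n,1-1/n]$ costs $O(1/n)$. So there is a $\rho\in(0,\infty)$ such that
\begin{equation}\label{eqLagrange}
D(V\|P|T)+\rho\,[I(T,V)-R]\ge\widehat E-(1+\rho)\delta\qquad\mbox{for all }V\ll P.
\end{equation}
Take $S$ from Lemma~\ref{lemLoss}, and $V(y|x)\propto P^\alpha(y|x)S^{1-\alpha}(y)$ on the support of $T$. Then
\[
D(V\|P|T)+\rho I(T,V)\le D(V\|P|T)+\rho D(V\|S|T)=\rho\sum_xT(x)D_\alpha(P(\cdot|x)\|S),
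\]
and (\ref{eqLagrange}) yields
\begin{equation}\label{eqFinalB}
\widehat E-(1+\rho)\delta\;\le\;\rho\,(C_\rho-R)-t_\rho\,\rho\,[C_\rho-I_\rho(T)].
\end{equation}

Suppose that $\rho>1$. Since $E_{sp}(R_{cr})=E_r(R_{cr})\le E+R-R_{cr}$,
\[
\rho\,(C_\rho-R)\le E_{sp}(R_{cr})-\rho(R-R_{cr})\le E-(\rho-1)(R-R_{cr}).
\]
With (\ref{eqFinalB}), this gives $(\rho-1)(R-R_{cr})\le(2+\rho)\delta$, so $\rho=1+O(\delta)$. After enlarging $c$, (\ref{eqLagrange}) then holds with $\rho=1$. We may thus assume that $\rho\le1$ in (\ref{eqLagrange}) and (\ref{eqFinalB}).

Now $\rho(C_\rho-R)\le E$, and (\ref{eqFinalB}) together with $\widehat E\ge E-\delta$ gives
\[
\widehat E\le E+2\delta,\qquad \rho\,(C_\rho-R)\ge E-3\delta,\qquad t_\rho\,\rho\,[C_\rho-I_\rho(T)]\le3\delta .
\]
The first inequality completes the estimate of $p_N$. The second implies $\rho\ge E/(2C)$, so $t_\rho$ is bounded away from zero. The second and third then give $E_r(R,T)\ge\rho\,(I_\rho(T)-R)\ge E-O(\delta)$. \hfill$\Box$

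\subsection{\bf Proof of Theorem~\ref{thm3}}
The next lemma, proved in the Appendix, shows that little is lost by letting each block start in its least favorable state.

\medskip
\begin{lemma}[Worst initial state]\label{lemState}
{\em For an indecomposable channel there is a sequence $0\le\epsilon_k\to0$ with the following property. For every distribution $\mu$ on $\cX^k$ there are a transition matrix $\Phi(a|b)\ge\frac12|\cX|^{-k}$ and a distribution $S(b)\ge\frac12|\cY|^{-k}$ such that
\begin{align}
H(\mu)+\sum_a\mu(a)\phi(a)&\ge k\,[I^{(k)}(\mu)-\epsilon_k],\label{eqPhi}\\
\sum_a\mu(a)\max_sD\big(P_k(\cdot|a,s)\|S\big)&\le k\,[I^{(k)}(\mu)+\epsilon_k],\label{eqS}
\end{align}
where $H$ is the entropy and $\phi(a)=\min_s\sum_bP_k(b|a,s)\log\Phi(a|b)$.}
\end{lemma}
\medskip

Fix $k$. We first bound $\widehat R_N$ from below. Let $\mu$ maximize $I^{(k)}$, take $\Phi$ from Lemma~\ref{lemState}, and put $v(\bx)=\exp\{\sum_{j\le B}\phi(a_j)\}/Q(\bx)$. By Jensen's inequality and (\ref{eqPhi}),
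\[
\EE v(\bX_1)\ge\Big(\sum_ae^{\phi(a)}\Big)^B\ge\exp\{Bk\,[I^{(k)}(\mu)-\epsilon_k]\}.
\]
Lemma~\ref{lemRank}(d) gives $v(\bx)r(\bx,\by)\lesssim e^{\Gamma}$, where $\Gamma=\sum_j[\phi(a_j)-\log\Phi(a_j|b_j)]$. Under $P_n(\cdot|\bx,s)$, each term of $\Gamma$ is bounded by a constant. It has nonpositive mean given the earlier outputs and the state at the start of its block. So for $\theta=n^{-1/2}$, Hoeffding's lemma gives $\EE e^{\theta\Gamma}\le e^{O(\theta^2n)}=O(1)$, uniformly in $\bx$ and $s$.

Given the list, the law of $\bY_{m,i}$ is a mixture of the laws $P_n(\cdot|\bX_m,s)$, and so is at most their sum. The arithmetic-geometric mean inequality, Lemma~\ref{lemRank}(b) and Jensen's inequality now give
\begin{align*}
\EE\Big[\Big(\frac{v(\bX_m)}{w_m}\Big)^{\theta}\,\Big|\,\bX_m=\bx\Big]
&\le\sum_{s,\by}P_n(\by|\bx,s)\,v^\theta(\bx)\,\EE[K_m^{-\theta}(\by)\,|\,\bX_m=\bx]\\
&\le\Lambda\sum_{s,\by}P_n(\by|\bx,s)\,[v(\bx)r(\bx,\by)]^\theta\;\lesssim\;1 .
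\end{align*}
By Lemma~\ref{lemSelect}(a), w.h.p.
\begin{equation}\label{eqFSCLower}
\widehat R_N\ge\max_\mu I^{(k)}(\mu)-\epsilon_k-O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}

For the upper bound let $\rho=-1/\ell$, so that $\alpha>1$ and $\alpha\to1$. Fix an offset $j\in\{0,\ldots,k-1\}$. Parse $\bx$ into segments: $j$ initial letters, blocks of length $k$, and a remainder shorter than $k$. Let $\mu_\bx^{j}$ be the type of the blocks. For each such type $\mu$, let $S_\mu$ be the distribution on $\cY^n$ that draws the blocks independently from the $S$ of (\ref{eqS}), and the other letters uniformly. Put $\epsilon_k'=\epsilon_k+(1+\log|\Sigma|)/k$. We claim that, for large $n$,
\begin{equation}\label{eqRenyiFSC}
D_\alpha\big(P_n(\cdot|\bx,s)\|S_\mu\big)\le n\,[I^{(k)}(\mu)+\epsilon_k']\qquad\mbox{for all $s$ and all $\bx$ with }\mu_\bx^j=\mu .
\end{equation}

To see this, append to the output the state at the end of each segment, and extend $S_\mu$ by independent uniform states. By data processing, this does not decrease $D_\alpha$. Sum over the segments from the last to the first, each time bounding by the worst starting state. Since $\alpha>1$, the divergence is at most
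\[
O(1)+\sum_{{\rm blocks}\ a}\ \max_{s'}D_\alpha\big(\widetilde P_k(\cdot|a,s')\,\|\,S\times{\rm unif}\big),
\]
where $\widetilde P_k$ is the joint law of the output block and the final state. The log-likelihood ratios here are bounded uniformly in $\mu$, because $S\ge\frac12|\cY|^{-k}$. So each $D_\alpha$ converges, uniformly as $\alpha\to1$, to the ordinary divergence. The latter is at most $D(P_k(\cdot|a,s')\|S)+\log|\Sigma|$. Now (\ref{eqS}) gives (\ref{eqRenyiFSC}).

Let $v_{\rho,s}$ be the function (\ref{eqV}) of the channel $P_n(\cdot|\cdot,s)$. Conditioning successively on the past and the starting state of each transmission gives
\[
\EE\Big[\prod_{i=1}^\ell r^{-1/\ell}(\bX_m,\bY_{m,i})\,\Big|\,{\rm list}\Big]\le\max_sv_{\rho,s}(\bX_m)\le\sum_sv_{\rho,s}(\bX_m).
\]
Define
\[
h_m=\exp\big\{-n[I^{(k)}(\mu^j_{\bX_m})+\epsilon_k']\big\}\prod_{i=1}^\ell r^{-1/\ell}(\bX_m,\bY_{m,i}).
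\]
Apply Lemma~\ref{lemHolder} and (\ref{eqRenyiFSC}) to each $s$ and each of the polynomially many $\mu$. This gives $\EE h_m\lesssim1$. By Lemmas~\ref{lemRank}(c) and~\ref{lemSelect}(b), w.h.p.
\[
\widehat R_N\le I^{(k)}(\mu^j_{\bX_N})+\epsilon_k'+O(\log n/n)\qquad\mbox{for all $k$ offsets }j.
\]
The window type $\mu_{n,k}$ is a convex combination of the types $\mu^j_{\bX_N}$, and $I^{(k)}$ is concave. Hence w.h.p.
\begin{equation}\label{eqFSCUpper}
\widehat R_N\le I^{(k)}(\mu_{n,k})+\epsilon_k'+O(\log n/n).
\end{equation}
Almost surely, for every $k$, both (\ref{eqFSCLower}) and (\ref{eqFSCUpper}) hold for all large $n$. Let $n\to\infty$ and then $k\to\infty$, using $I^{(k)}(\mu_{n,k})\le\max_\mu I^{(k)}(\mu)\to C$. \hfill$\Box$

\section{Discussion}\label{Discussion}
Rule (\ref{eqRuleA}) differs from (\ref{eqOldRule}) in two ways: it uses actual error probabilities, and it uses a universal decoder. The first change alone does not suffice. Consider the erasure channel with erasure probability $\epsilon\in(0,1)$, under ML decoding. For every possible output, $r(\bx,\by)$ is the product of $Q(x_i)$ over the unerased positions. So $Q(\bx)v_\rho(\bx)/\bar v_\rho=\prod_iQ'(x_i)$, where
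\[
Q'(x)\propto\big[1-\epsilon+\epsilon\,Q^{-\rho}(x)\big]^{-1/\rho}
\]
is exactly the iterate (\ref{eqArimoto}). Lemma~\ref{lemFavorite}, with $f(\bx)=e^{nD(Q_\bx\|Q')}/\bar v_\rho$, gives $D(Q_N\|Q')=O(\log n/n)$ w.h.p. The optimal input is uniform, but $Q'$ is uniform only if $Q$ is. On this channel, selection under ML decoding thus makes one Arimoto step, whereas selection under universal decoding reaches the limit.

Rule (\ref{eqRuleC}) needs one bit of feedback per codeword, telling the transmitter whether $\widehat R_m$ is a new record. By Lemma~\ref{lemRank}(c), w.h.p.\ nothing changes if the list is cut at $\overline M$, which does not depend on the channel. At the end both terminals know $\bX_N$, and the receiver also has the estimate $\widehat R_N$ of the capacity.

Several limitations remain. Each word needs few transmissions, but the number of words is exponential in $n$. The rule is a training procedure, whereas the schemes of \cite{TZ18,TZ20} adapt while data are being sent. Theorem~\ref{thm1}(b) does not cover $R\le R_{cr}$, and for channels with memory we have treated capacity only.

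\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop1}}
Let $Q'(\bx)=\prod_iQ'(x_i)$ and $v(\bx)=Q'(\bx)/Q(\bx)$. By (\ref{eqArimoto}), rule (\ref{eqOldRule}) maximizes $v(\bX_m)/m$. For $\bX$ drawn from $Q$ we have $\EE v(\bX)=1$ and
\[
\eta:=\EE\sqrt{v(\bX)}=\Big(\sum_x\sqrt{Q(x)Q'(x)}\Big)^n\le1 .
\]
Fix $\bx$ and $m$, and put $\tau=m/v(\bx)$. By independence,
\[
\Pr\{N=m\,|\,\bX_m=\bx\}\le\exp\Big\{-\sum_{j\ne m}\Pr\{\tau v(\bX)>j\}\Big\}.
\]
At least $z-\min\{1,z\}\ge z-\sqrt z$ positive integers are smaller than $z>0$. So the sum over all $j\ge1$ is at least $\tau-\eta\sqrt\tau\ge\tau(1-\eta/2)-\eta/2$. By Markov's inequality, the omitted term $j=m$ is at most $\xi(\bx)=\min\{1,1/v(\bx)\}$. Summing the geometric series in $m$ gives
\[
\Pr\{\bX_N=\bx\}\le Q(\bx)\,\frac{v(\bx)}{1-\eta/2}\,e^{\eta/2+\xi(\bx)}\le Q'(\bx)\,e^{3\eta/2+\xi(\bx)} .
\]
The exponent is at most $5/2$, and $e^{5/2}<13$. Also $e^z-1\le4.5z$ on $[0,5/2]$, and $\sum_\bx Q'(\bx)\xi(\bx)=\EE\min\{v(\bX),1\}\le\eta$. The total variation distance is therefore at most $4.5\cdot2.5\,\eta\le12\eta$. \hfill$\Box$

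\subsection*{Proof of Lemma~\ref{lemLoss}}
Let $S_T$ be the distribution proportional to $\beta_T^{1+\rho}$, and let $\lambda=e^{(\alpha-1)I_\rho(T)}$. Then $\beta_T=\lambda S_T^\alpha$, so
\begin{equation}\label{eqSibson}
\sum_xT(x)\sum_yP^\alpha(y|x)S_T^{1-\alpha}(y)=\lambda .
\end{equation}
For $\rho<0$ we have $\alpha>1$, and Jensen's inequality proves the claim with $S=S_T$.

Let $\rho>0$ and $p=1/(1-\alpha)=(1+\rho)/\rho$. Let $Q^*$ achieve $C_\rho$, and put
\[
\psi=S_T^{1/p},\qquad\psi_*=S_{Q^*}^{1/p},\qquad\lambda_*=e^{-C_\rho/p},\qquad
\langle F\rangle_x=\sum_yP^\alpha(y|x)F(y).
\]
Since $Q^*$ minimizes $\sum_y\beta^{1+\rho}(y)$, the derivative toward each input letter is nonnegative. That is, $\gamma_{Q^*}(x)\ge\sum_y\beta_{Q^*}^{1+\rho}(y)$ for all $x$ \cite[Thm.~5.6.5]{Gallager68}. Equivalently, $\langle\psi_*\rangle_x\ge\lambda_*$, or $D_\alpha(P(\cdot|x)\|S_{Q^*})\le C_\rho$. This settles the case $\rho>1$.

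Now let $0<\rho\le1$ and $t=t_\rho$. Then $p\ge2$, $\rho\le2/p$ and $\lambda_*^2\ge1/|\cX|$, so
\begin{equation}\label{eqT}
t\le\frac{\lambda_*^2}{4p|\cY|}\le\frac{\lambda_*}{8}.
\end{equation}
We take $S\propto\psi_t^p$, where $\psi_t=(1-t)\psi_*+t\psi$. Then
\begin{equation}\label{eqDt}
D_\alpha(P(\cdot|x)\|S)=-p\log\langle\psi_t\rangle_x+\log\sum_y\psi_t^p(y).
\end{equation}
Let $\Delta=\sum_y(\psi^{p/2}-\psi_*^{p/2})^2$. By the convexity of $z^{p/2}$,
\begin{equation}\label{eqGain}
\sum_y\psi_t^p\le\sum_y\big[(1-t)\psi_*^{p/2}+t\psi^{p/2}\big]^2=1-t(1-t)\Delta\le e^{-t\Delta/2}.
\end{equation}

Put $e_x=\langle\psi_*\rangle_x-\lambda_*$ and $g_x=\langle\psi-\psi_*\rangle_x$. By H\"older's inequality, $\langle\psi\rangle_x$ and $\langle\psi_*\rangle_x$ are at most $1$. Hence $0\le e_x\le1$ and $|g_x|\le1$. By (\ref{eqSibson}), $\sum_xT(x)(e_x+g_x)=\lambda-\lambda_*$. Further,
\[
\beta_T=\lambda\psi^{p-1}\le\psi^{p-2},\qquad
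\max\{\psi,\psi_*\}^{p/2-1}|\psi-\psi_*|\le|\psi^{p/2}-\psi_*^{p/2}| .
\]
So the Cauchy--Schwarz inequality gives
\[
\sum_xT(x)g_x^2\le|\cY|\sum_y\beta_T\,(\psi-\psi_*)^2\le|\cY|\Delta .
\]

We have $\langle\psi_t\rangle_x=\lambda_*+e_x+tg_x\ge\lambda_*(1+z_x)$, where $z_x=t(2e_x+g_x)/\lambda_*\ge-1/8$. Using $\log(1+z_x)\ge z_x-z_x^2$, the bound $(2e_x+g_x)^2\le8e_x+2g_x^2$, and (\ref{eqT}), we obtain
\[
\log\frac{\langle\psi_t\rangle_x}{\lambda_*}\ge\frac{t(e_x+g_x)}{\lambda_*}-\frac{2t^2g_x^2}{\lambda_*^2}.
\]
Average over $T$, and use (\ref{eqT}) again:
\[
\sum_xT(x)\log\frac{\langle\psi_t\rangle_x}{\lambda_*}\ge t\Big(\frac{\lambda}{\lambda_*}-1\Big)-\frac{t\Delta}{2p}\ge\frac tp\,[C_\rho-I_\rho(T)]-\frac{t\Delta}{2p}.
\]
Substitute this and (\ref{eqGain}) into the average of (\ref{eqDt}). The terms in $\Delta$ cancel, and the claim follows. \hfill$\Box$

\subsection*{Proof of Lemma~\ref{lemState}}
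For a transition matrix $\nu(s|a)$, let $P^\nu(b|a)=\sum_s\nu(s|a)P_k(b|a,s)$. Fix $\epsilon>0$ and the corresponding $g$, and let $k>g$. Deleting the first $g$ outputs lowers a mutual information by at most $g\log|\cY|$. For each $a$, the laws of the remaining outputs under $P^\nu$ and under $P_k(\cdot|\cdot,s_0)$ are within $\epsilon$ in total variation. Hence the entropies of these outputs, with or without conditioning on the input, differ by at most $\epsilon k\log|\cY|+\log2$. Therefore
\[
|I(\mu,P^\nu)-kI^{(k)}(\mu)|\le(g+2\epsilon k)\log|\cY|+2\log2 .
\]
Since $\epsilon$ is arbitrary, the left side is $o(k)$, uniformly in $\mu$ and $\nu$.

The left side of (\ref{eqPhi}) equals $\min_\nu\{H(\mu)+\sum_{a,b}\mu(a)P^\nu(b|a)\log\Phi(a|b)\}$. The expression in braces is affine in $\nu$, and is concave and continuous on the compact convex set $\Phi\ge\frac12|\cX|^{-k}$. For a given $\nu$, the average of the posterior and the uniform distribution makes it at least $I(\mu,P^\nu)-\log2$. The minimax theorem gives (\ref{eqPhi}).

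The left side of (\ref{eqS}) equals $\max_\nu\sum_{a,s}\mu(a)\nu(s|a)D(P_k(\cdot|a,s)\|S)$. The sum is affine in $\nu$, and is convex and continuous on the set $S\ge\frac12|\cY|^{-k}$. For a given $\nu$, take $S$ to be the average of the output law and the uniform distribution. The sum is then at most $\log2$ plus the mutual information between the pair $(a,s)$ and the output, hence at most $I(\mu,P^\nu)+\log|\Sigma|+\log2$. The minimax theorem gives (\ref{eqS}). \hfill$\Box$

\end{document}
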